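# A Short Proof of the Entrywise Error Bound for Spectral Ranking with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Makur and Singh proved that the spectral estimator for the Bradley–Terry–Luce (BTL) model has relative entrywise error $O(\sqrt{\log n/(npk)})$ on semi-random graphs with $np\gtrsim\log n$. Their theorem assumes a bounded dynamic range, a spectral gap, and a variation condition on the sampling probabilities. We give a short proof of this theorem, with explicit constants and without the variation condition. The proof conditions on the graph and combines one deterministic sensitivity lemma with Talagrand's convex distance inequality. It also applies to fixed weighted graphs with a spectral gap and sufficiently many comparisons.

## I. Introduction

The *spectral method*, or rank centrality [1], estimates the scores of $n$ items by the stationary distribution of a Markov chain built from pairwise comparisons. Chen, Fan, Ma and Wang [2] found its optimal entrywise error rate on Erdős–Rényi graphs. Lee, Makur and Singh [3] obtained the same rate, under spectral gap and variation conditions, when a *semi-random adversary* may raise the probability of observing each pair.

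Both proofs leave out one vertex at a time. The proof in [3] builds two auxiliary chains for each vertex and splits the error into several terms. These are controlled by an eigenvector perturbation theorem, an operator norm bound on the noise, an $\ell^2$ error bound, and the randomness of the edges at the omitted vertex.

This note shows that none of those four ingredients is needed. With the graph fixed, a Dirichlet form identity bounds the influences of the individual comparisons on an estimated score. The largest influence controls the bias, and the sum of squared influences controls the fluctuation.

### A. Contributions

- We reprove the main theorem of [3] (Theorem 1). We keep its dynamic range, spectral gap and sampling assumptions, and drop its variation condition.
- We deduce it from a tail bound for fixed weighted graphs with a spectral gap (Theorem 2). Under a sample size condition with a larger constant, this also removes two of the three terms in the weighted bound of [3] (Corollary 1).

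### B. Related Work

The closest works are [2] and [3]. On fixed graphs, [1] bounds the $\ell^2$ error of the spectral method, while [4] and [5] give entrywise bounds for likelihood estimators. Yang and Ma [6] treat the spectral method on general graphs by a level set argument. They need no normalized spectral gap, but their rate is larger by a factor of $\log n$, so it does not imply Theorem 1.

The tools combined here are classical. Comparing stationary distributions through the Poisson equation goes back to Schweitzer [7]. Applying the convex distance inequality with data-dependent weights is the method of Talagrand [8], used for eigenvalues in [9]. Bounding a bias by changing one observation is familiar from algorithmic stability [10]. Our induction plays the role of the continuity arguments of random matrix theory. Apart from basic facts on finite Markov chains [11], the proofs quote only Talagrand's inequality and the scalar Chernoff bound.

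### C. Notation

Distributions on $[n]=\{1,\dots,n\}$ are row vectors, and functions are column vectors. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_a$ for the indicator of $a$. For a distribution $\pi$, let $\|g\|_\pi^2=\sum_v\pi_vg_v^2$ and $\operatorname{Var}_\pi(g)=\min_c\|g-c\mathbf 1\|_\pi^2$. Logarithms are natural.

## II. Problem Formulation

### A. Bradley–Terry–Luce Model

The scores form a positive probability vector $\pi$ with $\pi_{\max}/\pi_{\min}\le h$. Item $j$ beats item $i$ with probability $p_{ij}=\pi_j/(\pi_i+\pi_j)$. Given an observation graph $\mathcal G=([n],\mathcal E)$, each adjacent pair is compared $k$ times, and all outcomes are independent. Let $\hat p_{ij}$ be the fraction of comparisons between $i$ and $j$ won by $j$.

### B. Semi-Random Observation Graph Model

In the semi-random model with base probability $p$, each pair $\{i,j\}$ is an edge independently with some probability $q_{ij}\in[p,1]$.

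### C. Spectral BTL Estimation

We allow fixed symmetric edge weights $w_{ij}\in(0,1]$. The unweighted method has $w_{ij}=1$. Let $d$ be the maximum weighted degree. The canonical and empirical Markov matrices have entries
$$S_{ij}=\frac{w_{ij}p_{ij}}{d},\qquad \hat S_{ij}=\frac{w_{ij}\hat p_{ij}}{d}\qquad\text{for }\{i,j\}\in\mathcal E.$$
Their other off-diagonal entries vanish, and their rows sum to one. The estimator $\hat\pi$ is a stationary distribution of $\hat S$, chosen by any fixed rule if there are several.

The matrix $S$ is reversible with respect to $\pi$. We say that it has *gap at least $\gamma$* if its second largest eigenvalue is at most $1-\gamma$. Equivalently, for all $g\in\mathbb R^n$,
$$\gamma\operatorname{Var}_\pi(g)\le\frac1d\sum_{\{i,j\}\in\mathcal E}w_{ij}\frac{\pi_i\pi_j}{\pi_i+\pi_j}(g_i-g_j)^2.\tag{1}$$
As in [3], $\lambda_2(S)$ denotes the second largest eigenvalue in absolute value. Thus $1-|\lambda_2(S)|\ge\gamma$ implies (1).

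## III. Main Result on Spectral Method

**Theorem 1** (Entrywise Error Bound for Unweighted Spectral Method). *Let $\mathcal G$ be semi-random with base probability $p$, and suppose that for some $\gamma\in(0,1)$,*
$$\mathbb P\big(1-|\lambda_2(S)|\le\gamma\big)\le n^{-5}.$$
*If $n\ge\max\{h,500\}$, $np\ge10240\,h^2\gamma^{-2}\log n$ and $k\ge5$, then with probability at least $1-4n^{-5}$,*
$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le\frac{56h}{\gamma}\sqrt{\frac{\log n}{npk}}.$$

Theorem 1 is proved in Section V. It contains [3, Theorem 1] (Theorem 3.1 in the arXiv version). That theorem asserts the bound $(c_1/\gamma+c_2)\sqrt{\log n/(npk)}$ with probability $1-O(n^{-5})$, for large $n$, $k\ge5$ and $np\ge c_0\log n$, with some constants $c_0\ge10240h^2/\gamma^2$ and $c_1,c_2>0$. It also assumes the variation condition $n\sum_jq_{ij}^2\le s(\sum_jq_{ij})^2$, which we do not use.

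## IV. Main Results on Weighted Spectral Method

The next theorem concerns a fixed graph and carries the whole argument. It is proved in Section VI.

**Theorem 2** (Tail Bound on a Fixed Graph). *Let $\mathcal G$ be a fixed connected graph with weights in $(0,1]$ on $n\ge\max\{h,500\}$ vertices. Suppose that $S$ has gap at least $\gamma\in(0,1]$, and put*
$$M=\frac{\gamma kd}{h^2},\qquad \varepsilon=\sqrt{\frac{2800\log n}{\gamma M}}=\frac h\gamma\sqrt{\frac{2800\log n}{kd}}.$$
*Then, whenever $\varepsilon\le t\le1/4$,*
$$\mathbb P\Big(\max_a\Big|\frac{\hat\pi_a}{\pi_a}-1\Big|>t\Big)\le2n\,e^{-Mt^2/450}\le 2n^{-5}.$$

**Corollary 1** (Error Bound by Algebraic Connectivity). *Let $\mathcal G$ be a fixed connected graph with weights in $(0,1]$ on $n\ge\max\{h,500\}$ vertices, and let $\lambda_L$ be the second smallest eigenvalue of its weighted Laplacian. With probability at least $1-2n^{-5}$,*
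$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le\frac{106h^2}{\lambda_L}\sqrt{\frac{d\log n}{k}},$$
*provided that the right side is at most $1/4$.*

*Proof.* The right side of (1) is at least
$$\frac{\pi_{\min}\lambda_L}{2d}\min_c\|g-c\mathbf 1\|_2^2\ge\frac{\lambda_L}{2hd}\operatorname{Var}_\pi(g).$$
Apply Theorem 2 with $\gamma=\lambda_L/(2hd)\le1$. □

For $d\le2np$, this has the form of the first of the three terms in [3, Theorem 2] (Theorem 4.1 in the arXiv version). Our sample size condition has the same form as the one there, with a larger constant of order $h^4$ in place of $640h^2$.

## V. Proof of Theorem 1

The degree of vertex $1$ stochastically dominates a $\mathrm{Binomial}(n-1,p)$ variable. By the Chernoff bound,
$$\mathbb P(d<0.9np)\le e^{-np/250}\le n^{-5}.$$
So with probability at least $1-2n^{-5}$, the graph satisfies $d\ge0.9np$ and $S$ has gap at least $\gamma$. In particular, the graph is connected.

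Condition on such a graph. Then $\gamma M\ge0.9\cdot5\cdot10240\log n=46080\log n$, so $\varepsilon\le1/4$. Also $\varepsilon\le(56h/\gamma)\sqrt{\log n/(npk)}$. Theorem 2 with $t=\varepsilon$ finishes the proof. □

## VI. Proof of Theorem 2

We regard the estimator as a function of the individual outcomes. Let $\mathcal C$ be the set of comparisons, with $k$ elements for each edge. In a term indexed by $e\in\mathcal C$, the letters $i<j$ denote the two items compared, and
$$w_e=w_{ij},\qquad \bar z_e=p_{ij},\qquad \nabla_eg=g_j-g_i.$$

For $z\in[0,1]^{\mathcal C}$, let $Q_z$ be the Markov generator to which comparison $e$ contributes rate $w_ez_e$ from $i$ to $j$ and rate $w_e(1-z_e)$ from $j$ to $i$. Then $Q_{\bar z}=kd(S-I)$. If each $z_e$ is the indicator that $j$ won comparison $e$, then $Q_z=kd(\hat S-I)$. Directly from the definition, for any row vector $\nu$ and column vector $g$,
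$$\nu(Q_{z'}-Q_z)g=\sum_ew_e(z'_e-z_e)(\nu_i+\nu_j)\nabla_eg.\tag{2}$$

For each $z$, fix a stationary distribution $\mu(z)$ of $Q_z$, agreeing with $\hat\pi$ when $z$ is a vector of outcomes. Put
$$y_a(z)=\frac{\mu_a(z)}{\pi_a}-1,\qquad F(z)=\|y(z)\|_\infty.$$
Since $\pi_{\min}\ge1/(hn)\ge n^{-2}$, we always have $-1\le y_a(z)\le n^2-1$. The following deterministic lemma is proved in Section VI-A.

**Lemma 1** (Sensitivity). *Suppose that $F(z)\le1/3$, and let $a\in[n]$. There are numbers $\beta_e\ge0$, depending on $z$ and $a$, with*
$$\|\beta\|_\infty\le\frac{24}{hM},\qquad\|\beta\|_2\le\frac8{\sqrt M},$$
*such that for every $z'\in[0,1]^{\mathcal C}$,*
$$|y_a(z')-y_a(z)|\le\big(1+F(z')\big)\sum_{e:\,z'_e\ne z_e}\beta_e.$$

We also use Talagrand's inequality [8, Theorem 4.1.1]. Let $Z$ have independent coordinates and take values in a finite product space. For a subset $A$ of positive probability, define
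$$\rho(z,A)=\sup_{\beta\ge0,\ \|\beta\|_2\le1}\ \min_{z'\in A}\sum_{e:\,z'_e\ne z_e}\beta_e.$$
The inequality states that $\mathbb E\exp(\rho(Z,A)^2/4)\le1/\mathbb P(Z\in A)$. By Jensen's inequality, it gives
$$\mathbb E\rho(Z,A)\le2\sqrt{\log\big(1/\mathbb P(Z\in A)\big)}.\tag{3}$$

**The induction.** We make the comparisons random one at a time. For $U\subseteq\mathcal C$, let $Z$ have independent coordinates, with $Z_e\sim\mathrm{Bernoulli}(\bar z_e)$ for $e\in U$ and $Z_e=\bar z_e$ otherwise. We prove by induction on $|U|$ that
$$\mathbb P(F(Z)>t)\le2n\,e^{-Mt^2/450}\qquad\text{for all }t\in[\varepsilon,1/4].\tag{4}$$
The case $U=\mathcal C$ is the theorem, whose last inequality follows from $M\varepsilon^2/450\ge6\log n$. If $U=\emptyset$, then $\mu(Z)=\pi$ and (4) holds. So let $U\ne\emptyset$.

We may assume $\varepsilon\le1/4$, which gives $M\ge44800\log n$. Let $\delta=2ne^{-M/7200}$ be the right side of (4) at $t=1/4$. Since $Me^{-M/7200}$ is decreasing in this range and $n\ge500$,
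$$M\delta\le89600\,n^{-5.2}\log n\le n^{-3}.\tag{5}$$

**Step 1: One comparison has little effect.** For $e\in U$, let $Z^e$ be $Z$ with coordinate $e$ reset to $\bar z_e$. By induction, $F(Z^e)\le1/4$ with probability at least $1-\delta$. On that event, Lemma 1 gives
$$\|y(Z)-y(Z^e)\|_\infty\le\big(1+F(Z)\big)\frac{24}{hM}.$$
In particular $F(Z)\le\frac14+\frac1{16}(1+F(Z))$. Hence $F(Z)\le1/3$, and the displayed difference is at most $32/(hM)$. Off that event, the difference is at most $n^2$. Using (5) and $h\le n$, we get
$$\mathbb P\big(F(Z)>\tfrac13\big)\le\delta,\qquad\mathbb E\|y(Z)-y(Z^e)\|_\infty\le\frac{33}{hM}.\tag{6}$$

**Step 2: The bias is small.** Write $\mu=\mu(Z)$ and $m=\mathbb E\,y(Z)$. Reversibility of $S$, the equation $\mu Q_Z=0$, and (2) give
$$\pi_a\big((I-S)y(Z)\big)_a=\mu(I-S)\mathbf 1_a=\frac1{kd}\sum_{e\in U}w_e(Z_e-\bar z_e)(\mu_i+\mu_j)\nabla_e\mathbf 1_a.$$
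The factor $Z_e-\bar z_e$ is centered and independent of $Z^e$. We may therefore subtract $\mu_i(Z^e)+\mu_j(Z^e)$ from $\mu_i+\mu_j$ without changing the expectation. By (6),
$$\big|\mathbb E\big[(Z_e-\bar z_e)(\mu_i+\mu_j)\big]\big|\le2\pi_{\max}\frac{33}{hM}\le\frac{66\pi_a}{M}.$$
Since $\sum_ew_e|\nabla_e\mathbf 1_a|\le kd$, it follows that $\|(I-S)m\|_\infty\le66/M$.

Consider the stochastic matrices $P_s=e^{-s(I-S)}$, and let $T=2\gamma^{-1}\log n$. As $\pi m=0$, the spectral gap gives
$$\|P_Tm\|_\infty\le n\|P_Tm\|_\pi\le ne^{-\gamma T}\|m\|_\pi\le\tfrac12\|m\|_\infty.$$
The identity $m=P_Tm+\int_0^TP_s(I-S)m\,ds$ now yields
$$\|m\|_\infty\le2T\cdot\frac{66}M=\frac{264\log n}{\gamma M}.\tag{7}$$

**Step 3: The fluctuation is small.** Fix $t\in[\varepsilon,1/4]$. Within the support of $Z$, the set $\{F>t\}$ is the union of the $2n$ sets
$$A=\{z':\ \sigma y_a(z')=F(z')>t\},\qquad a\in[n],\ \sigma\in\{-1,1\}.$$
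Fix a nonempty one. Suppose that $F(z)\le1/3$, and take $\beta$ from Lemma 1. By the definition of $\rho$, some $z'\in A$ satisfies
$$D:=\sum_{e:\,z'_e\ne z_e}\beta_e\le\frac{8\rho(z,A)}{\sqrt M}.$$
Lemma 1 gives $F(z')\le\sigma y_a(z)+(1+F(z'))D$, that is,
$$\big(1+F(z')\big)(1-D)\le1+\sigma y_a(z).$$
This remains true with $t$ in place of $F(z')$. Indeed, if $D\le1$ we use $t<F(z')$, and if $D>1$ the left side is negative while the right side is positive. Thus $t\le\sigma y_a(z)+\frac54D$.

Since $t-\sigma y_a(z)\le n^2$ always holds, every $z$ in the support satisfies
$$t\le\sigma y_a(z)+\frac{10\rho(z,A)}{\sqrt M}+n^2\,\mathbb I\{F(z)>\tfrac13\}.$$
Taking expectations and using (3), (5), (6) and (7), we obtain
$$t\le\frac{265\log n}{\gamma M}+20\sqrt{\frac{\log(1/\mathbb P(Z\in A))}{M}}.$$
The first term equals $265\varepsilon^2/2800$, which is at most $t/20$. Therefore
$$\log\frac1{\mathbb P(Z\in A)}\ge M\Big(\frac{19t}{400}\Big)^2\ge\frac{Mt^2}{450}.$$
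Summing over the $2n$ sets proves (4) and completes the induction. □

### A. Proof of Lemma 1

Write $\mu=\mu(z)$, $Q=Q_z$ and $\lambda=\gamma kd=h^2M$. By assumption, $\frac23\pi\le\mu\le\frac43\pi$ entrywise. Since $\mu$ is positive, every communicating class of $Q$ is closed. Each edge of the connected graph $\mathcal G$ can be crossed in at least one direction, so $Q$ is irreducible. Its range is therefore $\{f:\mu f=0\}$, and we can solve the Poisson equation
$$-Qg=\frac{\mathbf 1_a-\mu_a\mathbf 1}{\pi_a},\qquad\mu g=0.\tag{8}$$

Multiply (8) on the left by $\mu'=\mu(z')$, and use $\mu'Q_{z'}=0$ and (2):
$$y_a(z')-y_a(z)=\mu'(Q_{z'}-Q)g=\sum_ew_e(z'_e-z_e)(\mu'_i+\mu'_j)\nabla_eg.$$
As $\mu'_i+\mu'_j\le2\pi_{\max}(1+F(z'))$, the required inequality holds with
$$\beta_e=2\pi_{\max}w_e|\nabla_eg|.$$

To bound $\beta$, consider the energy
$$H=\sum_{u\ne v}\mu_uQ_{uv}(g_v-g_u)^2=\sum_ew_e\big(\mu_iz_e+\mu_j(1-z_e)\big)(\nabla_eg)^2.$$
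Expanding the square and using $\mu Q=0$ and (8), we find
$$H=-2\sum_u\mu_ug_u(Qg)_u=\frac{2\mu_ag_a}{\pi_a}.\tag{9}$$

Whatever the outcome $z_e$, the coefficient $\mu_iz_e+\mu_j(1-z_e)$ is at least $\frac23\min\{\pi_i,\pi_j\}$. This is why no bound on $\hat S-S$ is needed. Together with (1), it gives
$$\lambda\operatorname{Var}_\pi(g)\le\sum_ew_e\min\{\pi_i,\pi_j\}(\nabla_eg)^2\le\tfrac32H.\tag{10}$$
Since $\mu g=0$, every vertex $v$ then satisfies
$$\mu_vg_v^2\le\operatorname{Var}_\mu(g)\le\tfrac43\operatorname{Var}_\pi(g)\le\frac{2H}\lambda.\tag{11}$$

Squaring (9) and applying (11) at $v=a$ gives $H^2\le4\cdot\frac43\cdot\frac{2H}{\lambda\pi_a}$. Hence $H\le32/(3\lambda\pi_{\min})$. Substituting this into (10) and (11), we obtain
$$\sum_ew_e(\nabla_eg)^2\le\frac{16}{\lambda\pi_{\min}^2},\qquad\|g\|_\infty\le\frac{\sqrt{32}}{\lambda\pi_{\min}}.$$
Since $w_e\le1$, we conclude that $\|\beta\|_2^2\le64h^2/\lambda=64/M$ and $\|\beta\|_\infty\le24h/\lambda=24/(hM)$. □
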